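# Wigner Negativity and the Cost of Homodyne Distributed Inner-Product Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed inner-product estimation asks two separated platforms to estimate $\operatorname{Tr}(\rho\sigma)$ to error $\epsilon$ from copies of two unknown states. For $M$-mode states with mean energy at most $E$ per mode, the homodyne protocol of Tang, Zheng, Yu, and Zhang uses $(E/\epsilon)^{O(M)}$ copies at fixed $M$. For Gaussian states, its power of $1/\epsilon$ does not depend on $M$. We study how far this improvement extends. If the phases are chosen in advance, it fails already for mixtures of Gaussian states: every such homodyne protocol needs $\Omega_M(E^M\epsilon^{-\max\{2,(M+1)/2\}})$ copies for small $\epsilon$. If the phases are chosen adaptively, it extends to all states, pure or mixed, whose Wigner functions have $L^1$ norm at most $B$. We construct a protocol with ideal local homodyne detectors that uses $O_M((B/\epsilon)^C\log^{CM}(2EB/\epsilon))$ copies, where $C$ is an absolute constant. The energy dependence thus falls from polynomial to polylogarithmic. Further lower bounds show that a power of $B$ and a power of $\log E$ are both necessary. The constant $C$ is large, and the classical processing is not efficient.

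## I. Introduction

Two quantum devices can be compared without a classical description of either output by estimating $f(\rho,\sigma)=\operatorname{Tr}(\rho\sigma)$ with local operations and classical communication (LOCC) [2, 3]. This task is called distributed inner-product estimation (DIPE). For optical continuous-variable (CV) platforms, the most accessible measurement is homodyne detection of each mode.

Tang, Zheng, Yu, and Zhang [1] gave a CV-DIPE protocol that uses homodyne detection at shared random phases. At fixed mode number $M$ and mean energy at most $E$ per mode, it uses $O(E^{2M}\epsilon^{-2M-2})$ copies. Tuning the number of shots in their Bernstein bound gives $O((E/\epsilon)^{3M/2}\epsilon^{-2})$. For Gaussian states they obtain $O(E^{2M}\epsilon^{-2}\log^{2M}(1/\epsilon))$, so that $M$ disappears from the power of $1/\epsilon$. With Haar-random measurements, Wang [4] obtained $O(\epsilon^{-2}+(E/\epsilon)^{M/2}/\epsilon)$ for general states, and a matching lower bound has been announced [5]. Li et al. [6] treated self-reflective states. All these bounds grow as $E^{\Omega(M)}$.

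Better results are known for other structured problems. Adaptive Gaussian measurements learn Gaussian states with a $\log\log E$ energy dependence [7], which is optimal for such measurements [9]. Nonadaptive Gaussian measurements need $\Omega(E/\epsilon^2)$ copies on one mode [8]. States prepared with few non-Gaussian gates also admit efficient tomography [13]. When one state is a *known* pure target, the cost of fidelity estimation is controlled by the $L^1$ norm of its Wigner function [11], a standard measure of negativity [10]. For qubits, DIPE is efficient when both magic and entanglement are low [12]. This raises a question about the Gaussian result of [1]: does it need Gaussianity, or is low negativity enough?

In this paper, we show that the answer depends on adaptivity. We fix $M$ and consider states with mean energy at most $E$ per mode and Wigner $L^1$ norm at most $B$, where $E,B\ge1$ are known.

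- Adaptive local homodyne detection solves DIPE with $O_M((B/\epsilon)^C\log^{CM}(2EB/\epsilon))$ copies, for an absolute constant $C$ (Theorem 1). There is no assumption on rank or entanglement.
- Nonadaptive homodyne detection needs $\Omega_M(E^M\epsilon^{-\max\{2,(M+1)/2\}})$ copies for $\epsilon\le11^{-M}$, even when $B=1$ (Theorem 2).
- For small $\epsilon$, large $E$, and $8^M\le B\le E^{M/2}$, the optimal adaptive homodyne cost lies between two fixed powers of $(B\log E)/\epsilon$ (Theorem 3 and Corollary 1).

The class contains all Wigner-positive states ($B=1$) and all even cat states ($B=2$) within the energy bound. The value of $B$ is unchanged by Gaussian unitaries. To our knowledge, no homodyne protocol with polylogarithmic energy dependence was known for this class, even for Wigner-positive states of one mode.

With collective measurements, one could estimate the whole Wigner function by shadow tomography [14]. The difficulty with homodyne detection is that the informative phases may occupy a fraction $E^{-M}$ of all settings. We find them by learning a classical density that dominates squeezed Husimi functions of the state. Several tools are borrowed. The covering argument comes from online learning of quantum states [15], and the multiplicative-weights update follows the boosting approach to dense models [16]. The search for large Fourier coefficients is in the spirit of Goldreich and Levin [17]. The local estimates use filtered back-projection [18].

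Sec. II fixes the model and proves a stability inequality. Sec. III constructs the protocol, Sec. IV gives the sample-complexity bounds, and Sec. V concludes. The longer proofs are in the appendices.

## II. Homodyne Access to States of Bounded Negativity

We set $\hbar=1$, so the vacuum has quadrature variance $1/2$. Write $u=(u_1,\dots,u_M)\in\mathbb R^{2M}$ with $u_\ell=(u_{q,\ell},u_{p,\ell})$. The operator $D_u=\exp[i\sum_\ell(u_{p,\ell}\hat q_\ell-u_{q,\ell}\hat p_\ell)]$ translates phase space by $u$. With $\Pi$ the total parity, define
$$\chi_X(u)=\operatorname{Tr}(XD_u),\qquad W_X(z)=\pi^{-M}\operatorname{Tr}(XD_{2z}\Pi).$$
This $\chi$ is the characteristic function of [1] up to a quarter turn in each mode. The Plancherel identity reads
$$\operatorname{Tr}(XY)=(2\pi)^{-M}\int\chi_X(u)\chi_Y(-u)\,du=(2\pi)^M\int W_XW_Y .\tag{1}$$
A vector $\phi$ used as a subscript stands for $|\phi\rangle\langle\phi|$. The symbol $\|X\|$ is the operator norm, $|S|$ is Lebesgue measure, and $G_\Sigma$ is the centered Gaussian distribution with covariance $\Sigma$.

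Let $\hat N$ be the total photon number. For $E,B\ge1$, our state class is
$$\mathcal C=\mathcal C(E,B)=\{\rho:\ \operatorname{Tr}(\rho\hat N)\le ME,\ \ \|W_\rho\|_1\le B\}.$$

Throughout, $0<\epsilon\le1/2$ and $\Lambda=\log(2EB/\epsilon)$. The symbols $c_M$, $C_M$, and $\lesssim$ involve constants that depend only on $M$. A positive quantity is **moderate** if it and its reciprocal are at most $C_M(B/\epsilon)^C\Lambda^{CM}$ for an absolute constant $C$. Products and fixed powers of moderate quantities are moderate, and their logarithms are $O_M(\Lambda)$.

The energy constraint gives (Appendix A)
$$|\chi_\rho(u)|\lesssim\sqrt E/|u|,\qquad|\chi_\rho(u)-\chi_\rho(u')|\lesssim\sqrt E\,|u-u'|.\tag{2}$$

Put $e_\theta=(\cos\theta,\sin\theta)$ and $e^\perp_\theta=(\sin\theta,-\cos\theta)$. A **setting** $\theta\in[0,\pi)^M$ measures the quadrature along $e^\perp_{\theta_\ell}$ in mode $\ell$. Its outcome $x\in\mathbb R^M$ satisfies
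$$\mathbb E\,e^{iy\cdot x}=\chi_\rho(y_1e_{\theta_1},\dots,y_Me_{\theta_M}),\qquad y\in\mathbb R^M.\tag{3}$$
The arguments on the right form the **slice** of $\theta$. Almost every $u$ lies in the slice of exactly one setting, which we call its **direction**.

A homodyne protocol measures $T$ copies in total, each once and at one setting. It is **adaptive** if a setting may depend on the outcomes of earlier copies. It is **nonadaptive** if all settings, and the platforms that use them, are drawn from an arbitrary joint distribution before any measurement. The protocol of [1] is nonadaptive. As there, detectors are ideal and the platforms share a phase reference.

Bounded negativity lets pointwise knowledge of $\chi$ control the state, with no dependence on energy.

**Lemma 1 (Stability).** *For $\tau,\tau'\in\mathcal C$ and $\Delta=\tau'-\tau$,*
$$\|\chi_{\tau^2}\|_1\lesssim B^2,\qquad\|\Delta\|^3\le\operatorname{Tr}[\Delta^2(\tau+\tau')]\lesssim B^2\sup_u|\chi_\Delta(u)|.$$

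*Proof.* By Eq. (1), $\tau=2^M\int W_\tau(z)D_{2z}\Pi\,dz$. Hence
$$\tau^2=4^M\iint W_\tau(z)W_\tau(z')D_{2z}D_{-2z'}\,dz\,dz'=\int y(u)D_{-u}\,du,$$
where $y$ is bounded and $\|y\|_1\le4^MB^2$. Comparison with Eq. (1) gives $y=(2\pi)^{-M}\chi_{\tau^2}$, which proves the first claim.

Since $\pm\Delta\le\tau+\tau'$, evaluating the trace in an eigenbasis of $\Delta$ gives $\operatorname{Tr}[\Delta^2(\tau+\tau')]\ge\operatorname{Tr}|\Delta|^3$. The left side equals $\operatorname{Tr}[\Delta(\tau'^2-\tau^2)]$. Eq. (1) and the first claim now give the upper bound. ∎

## III. Estimation Protocol

Each platform learns its own state in operator norm. We describe the procedure for $\rho$. It maintains a probability density $\nu$ on phase space and proposes settings near the directions of differences of two samples from $\nu$. It then tests whether $B\nu$ underestimates a squeezed Husimi function of $\rho$ at those settings. If so, $\nu$ is updated, which can happen only a moderate number of times. If not, the proposed settings suffice to identify the state.

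### Scales

Set $t=c_M(\epsilon/B)^6$, with $c_M\le1$ small enough for Appendix B. By Eq. (2), we can fix $R\lesssim\sqrt E/t$ and an integer $1\le k_0\lesssim\Lambda$ such that, for all $\tau\in\mathcal C$:

- $|\chi_\tau(u)|<t/2$ whenever $|u|>R$.
- If $|u|\le R$, rotating each $u_\ell$ by an angle at most $\pi2^{-k_0}$ changes $\chi_\tau(u)$ by at most $t/4$.

Let $L=100k_0$ and $r_{\min}=4L$. A **scale** is a vector $r$ with entries $r_\ell\in\{r_{\min},2r_{\min},4r_{\min},\dots\}$ not exceeding $\max\{R,r_{\min}\}$. Its **shell** consists of those $u$ with $|u_\ell|<2r_\ell$ for all $\ell$, and $|u_\ell|\ge r_\ell$ whenever $r_\ell>r_{\min}$. There are $O_M(\Lambda^M)$ shells, and they cover the ball $|u|\le R$.

For a scale $r$ and a setting $\theta$, define $a_\ell=r_\ell/L$ and
$$\Gamma=\bigoplus_\ell r_\ell^{-2}I_2,\qquad\Sigma_\theta=\bigoplus_\ell\Big(a_\ell^2\,e_{\theta_\ell}e_{\theta_\ell}^{\mathsf T}+\frac1{4a_\ell^2}\,e^\perp_{\theta_\ell}e^{\perp\mathsf T}_{\theta_\ell}\Big).$$
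Let $g_z$ be the pure Gaussian state with mean $z$ and covariance $\Sigma_\theta$. The associated squeezed Husimi function is
$$H_X(z)=(2\pi)^{-M}\langle g_z|X|g_z\rangle=(W_X*G_{\Sigma_\theta})(z).$$
Finally, let $\kappa=\mathbb E_{u\sim G_\Gamma}D_u$ and $\kappa_c=D_c\kappa D_c^\dagger$. The operator $\kappa_c$ is a positive contraction that localizes mode $\ell$ to distance about $r_\ell$ from $c_\ell$.

### Witnesses and Candidates

Call an ordered pair $(\tau,\tau')$ in $\mathcal C$ **separated** if
$$\operatorname{Tr}\tau'^3\le\operatorname{Tr}\tau^3\quad\text{and}\quad\|\tau'-\tau\|\ge\epsilon/4.$$

**Lemma 2 (Witnesses).** *There are moderate $s,v\in(0,1)$ with the following property. Every separated pair $(\tau,\tau')$ admits a unit eigenvector $\psi$ of $\tau$ with eigenvalue $\lambda\ge t$, a scale $r$, a center $c$, and a set $S$ with $|S|\ge v$. The set lies in the shell of $r$ and in the ball $|u|\le R$. With $\phi=\kappa_c\psi$,*
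$$|\chi_{\tau'}-\chi_\tau|\ge t\quad\text{and}\quad|\chi_\phi|*G_{2\Gamma}\ge s\qquad\text{on }S.\tag{4}$$

Set $\eta=(st/12)^2$. This is moderate and at most $\min\{t/12,\epsilon/4\}$.

**Lemma 3 (Candidates).** *There is a finite set $\mathcal N\subset\mathcal C$, with $\log|\mathcal N|$ at most moderate, such that every $\rho\in\mathcal C$ has a $\tau\in\mathcal N$ satisfying $\sup|\chi_\rho-\chi_\tau|\le\eta$ and $\|\rho-\tau\|\le\eta$.*

Both lemmas are proved in Appendix B. From now on, a **pair** is a separated pair of elements of $\mathcal N$, together with one fixed witness $(\psi,r,c,S)$. None of these objects depends on $\rho$.

### Local Tests

**Lemma 4 (Homodyne Access to Local Husimi Masses).** *There is $R_1\ge1$ with $\log R_1\lesssim\Lambda$ such that every pair has a set $K\subset\{|z|\le R_1\}$ with the following properties for every $\theta$.*

1. *$\int_{K^c}H_\phi\le\eta$.*
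2. *There is a distribution of settings, depending only on $r$ and $\theta$, such that one shot gives an unbiased estimator of $\int_FW_\rho*G_{\Sigma_\theta+\Gamma}$ for every measurable $F\subset K$. Its absolute value is $O_M(\Lambda^{3M})$.*

The proof is in Appendix C. By Chebyshev's inequality, we can fix a ball $\mathcal B$ with $0\le\log|\mathcal B|\lesssim\Lambda$ such that, for all $r$, $\theta$, and $F\subset\{|z|\le R_1\}$,
$$1_F*G_{\Sigma_\theta+\Gamma}\le\zeta:=\frac{\eta}{4B}\qquad\text{outside }\mathcal B.\tag{5}$$

Let $\nu$ be a probability density on $\mathcal B$. For a pair and a setting $\theta$, define
$$F=\{z\in K:\ t^2H_\phi(z)>2B(\nu*G_{\Sigma_\theta+\Gamma})(z)\},\qquad b=1_F*G_{\Sigma_\theta+\Gamma}.\tag{6}$$
The **excess** of this test is $\int b\,(W_\rho-B\nu)$, and Lemma 4 allows us to estimate it. The setting is **good** for the pair if the excess is at most $\eta$, and **bad** otherwise.

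### The Phase Distribution

Consider the dyadic cubes $I\subset[0,\pi)^M$ of side $h=\pi2^{-k}$, for $0\le k\le k_0$. For a scale $r$, define
$$U(\theta,h)=\{u:\ |e^\perp_{\theta_\ell}\cdot u_\ell|\le2r_\ell h\text{ for all }\ell,\ \ |u_\ell|\ge r_\ell/2\text{ whenever }r_\ell>r_{\min}\}.$$
With $\check\nu(z)=\nu(-z)$, set
$$w(I)=\sup_{\theta\in I}\int_{U(\theta,h)}\nu*\check\nu*G_{10\Sigma_\theta+2\Gamma},\qquad q=\frac{\sum_Iw(I)\operatorname{Unif}(I)}{\sum_Iw(I)}.\tag{7}$$
The distribution $q$ depends only on $\nu$ and $r$. For a pair, let $\mu(I)$ be the volume of the points of $S$ whose direction lies in $I$.

**Lemma 5 (Domination of Directions).** *There are moderate $Z$ and $P$ such that the following hold for every $\nu$ and every pair $(\tau,\tau')$, at the scale of that pair.*

1. *$\sum_Iw(I)\le Z$.*
2. *If $\|\rho-\tau\|\le\eta$ and $I$ contains a good setting, then $\mu(I)\le Pw(I)$.*

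The proof is in Appendix D. The important feature is that one good setting controls every cube containing it, however large.

Say that $\theta$ **detects** the pair if $|\chi_{\tau'}-\chi_\tau|>t/3$ somewhere on its slice. Let $\gamma=\min\{1/2,\ v/(2^{M+1}PZ)\}$, which is moderate.

**Proposition 1.** *Let $(\tau,\tau')$ be a pair with $\|\rho-\tau\|\le\eta$. If its bad settings have $q$-probability less than $\gamma$, then its detecting settings have $q$-probability at least $\gamma$.*

*Proof.* We use a Calderón–Zygmund stopping argument. The largest cube contains a good setting. Consider the maximal cubes $I'$ that contain none. They are disjoint, and their total $q$-probability is less than $\gamma$. The parent $I$ of each contains a good setting, so Lemma 5 and Eq. (7) give
$$\mu(I')\le\mu(I)\le Pw(I)\le2^MPZ\,q(I').$$
These cubes therefore have total $\mu$-measure at most $v/2$.

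It follows that the smallest cubes that contain a good setting and have $\mu(I)>0$ carry $\mu$-measure at least $v/2$. Each satisfies $\mu(I)\le PZq(I)$, so their union has $q$-probability at least $\gamma$.

Let $\theta$ lie in such a cube, and choose $u\in S$ whose direction lies in the same cube. Rotating $u$ onto the slice of $\theta$ changes each characteristic function by at most $t/4$. By Eq. (4), $\theta$ detects the pair. ∎

---

**Algorithm 1: Adaptive homodyne learning on one platform**

*Input:* $M,E,B,\epsilon$, and copies of $\rho\in\mathcal C$. *Output:* a state $\hat\rho$.

Set $J=\lceil2\zeta^{-2}\log(2|\mathcal B|)\rceil+1$ and $m=\lceil\gamma^{-1}\log(100J|\mathcal N|^2)\rceil$. Start with $\nu$ uniform on $\mathcal B$, and run at most $J$ rounds of steps 1–3.

1. For each scale, draw $m$ independent settings from $q$.
2. For each drawn setting, use Lemma 4 to estimate the excess of every pair of that scale to error $\eta/4$. The same shots serve all pairs.
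3. If some estimate exceeds $3\eta/4$, take the corresponding function $b$, replace $\nu$ by the normalization of $\nu e^{\zeta b}$, and start a new round. Otherwise go to step 4.
4. For each setting drawn in the last round and each pair that it detects, choose $u$ on its slice with $|\chi_{\tau'}(u)-\chi_\tau(u)|>t/3$. Estimate $\chi_\rho(u)$ to error $t/12$ by Eq. (3), again sharing the shots among pairs. Discard every candidate whose characteristic function differs from one of these estimates by more than $t/6$.
5. Return a surviving candidate $\hat\rho$ with the smallest value of $\operatorname{Tr}\hat\rho^3$.

If the rounds run out or no candidate survives, return the vacuum.

---

## IV. Sample Complexity under Different Measurement Assumptions

### A. Adaptive Upper Bound

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $M\ge1$, $E,B\ge1$, and $\epsilon,\delta\in(0,1/2]$. An adaptive homodyne protocol estimates $\operatorname{Tr}(\rho\sigma)$ to error $\epsilon$, with probability at least $1-\delta$, for all $\rho,\sigma\in\mathcal C(E,B)$, using*
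$$T\le C_M\Big(\frac B\epsilon\Big)^C\Big(\log\frac{2EB}\epsilon\Big)^{CM}\log\frac1\delta$$
*copies.*

*Proof.* We first show that Algorithm 1 gives $\|\hat\rho-\rho\|\le\epsilon/2$ with probability at least $24/25$.

*Sampling.* Given the past, the bad set and the detecting set of each pair are fixed at the start of a round. Except with probability $2J|\mathcal N|^2e^{-\gamma m}\le1/50$, step 1 hits every such set of $q$-probability at least $\gamma$, in every round.

The logarithm of the total number of estimates is at most moderate. By Hoeffding's inequality, a moderate number of shots per drawn setting makes all estimates in steps 2 and 4 accurate, except with probability $1/50$. The total number of copies is then moderate. Assume that both events hold.

*Termination.* Since $|W_\rho|\le1$, $\|W_\rho\|_1\le B$, and $|\mathcal B|\ge1$, adding a nonnegative constant to $|W_\rho|/B$ gives a probability density $\nu_*\le2$ on $\mathcal B$. At an update, the true excess is at least $\eta/2$. By Eq. (5), $\int bW_\rho\le B\int b\nu_*+\eta/4$. Hence $\int b(\nu_*-\nu)\ge\zeta$.

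Because $0\le b\le1$, Hoeffding's lemma shows that the update changes the relative entropy $\mathrm{KL}(\nu_*\|\nu)$ by
$$-\zeta\int b\nu_*+\log\int\nu e^{\zeta b}\le-\zeta^2+\zeta^2/8\le-\zeta^2/2.$$
The initial relative entropy is at most $\log(2|\mathcal B|)$. There are therefore fewer than $J$ updates, and step 4 is reached.

*Correctness.* In the last round, every drawn setting is good for every pair of its scale. Thus every pair has a bad set of $q$-probability less than $\gamma$.

Let $\tau$ be the candidate that Lemma 3 assigns to $\rho$. Its characteristic function is within $t/6$ of every estimate, so it survives. If $(\tau,\tau')$ is separated, Proposition 1 shows that some drawn setting detects it. Then $\tau'$ is discarded.

The output survives and satisfies $\operatorname{Tr}\hat\rho^3\le\operatorname{Tr}\tau^3$. Since $(\tau,\hat\rho)$ is not separated, $\|\hat\rho-\tau\|<\epsilon/4$. Hence $\|\hat\rho-\rho\|\le\epsilon/2$.

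*The inner product.* Both platforms run Algorithm 1, and one sends the index of its output. Then
$$|\operatorname{Tr}(\hat\rho\hat\sigma)-\operatorname{Tr}(\rho\sigma)|\le\|\hat\rho-\rho\|+\|\hat\sigma-\sigma\|\le\epsilon$$
with probability at least $23/25$. The median of $O(\log(1/\delta))$ repetitions has the required confidence. ∎

We have not optimized $C$, and the proof gives a value of order $10^3$. At fixed $B$ and $\epsilon$, Theorem 1 improves the asymptotic energy dependence of [1, 4] on this class for every $M$. At fixed $B$ and $E$, it improves their power of $1/\epsilon$ only for large $M$. It does not recover the exponent $2$ that [1] obtains for Gaussian states.

### B. Nonadaptive Lower Bound

Theorem 1 cannot be obtained by changing the kernel, the truncation radius, or the phase distribution in [1].

**Theorem 2.** *Let $E\ge1$ and $\epsilon\le11^{-M}$. Suppose a nonadaptive homodyne protocol estimates $\operatorname{Tr}(\rho\sigma)$ to error $\epsilon$, with probability at least $2/3$, for all finite mixtures of product Gaussian states in $\mathcal C(E,1)$. Then*
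$$T\ge c_M\,E^M\epsilon^{-\max\{2,\,(M+1)/2\}}.$$

The proof, in Appendix E, hides a squeezing direction in each mode, as in the one-mode tomography bound of [8]. We correlate the modes through a parity condition. A copy is then informative only when all $M$ phases are aligned at once.

### C. Lower Bounds for Adaptive Protocols

**Theorem 3.** *There are absolute constants $\epsilon_0,E_0,c>0$ such that the following hold for $\epsilon\le\epsilon_0$ and success probability $2/3$.*

1. *If $B\ge8^M$ and $E\ge1$, every LOCC protocol for $\mathcal C(E,B)$ needs $T\ge c_M(\epsilon^{-2}+\min\{B,E^{M/2}\}/\epsilon)$ copies.*
2. *If $E\ge E_0$, every adaptive homodyne protocol needs $T\ge c\log E/\log\log E$ copies, even for the Gaussian states in $\mathcal C(E,1)$.*

The first part is an embedding of the finite-dimensional bound of [3]. Both parts are proved in Appendix E. Taking the larger of the two bounds and comparing with Theorem 1 gives the following.

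**Corollary 1.** *Let $\epsilon\le\epsilon_0$, $E\ge E_0$, and $8^M\le B\le E^{M/2}$. The least number $T_*$ of copies for adaptive homodyne DIPE on $\mathcal C(E,B)$, at success probability $2/3$, satisfies*
$$c_M\Big(\frac{B\log E}\epsilon\Big)^{1/3}\le T_*\le C_M\Big(\frac{B\log E}\epsilon\Big)^{C_M}.$$

## V. Conclusion

At fixed mode number, the cost of adaptive homodyne DIPE is polynomial in the Wigner $L^1$ norm, the inverse accuracy, and the logarithm of the energy. In particular, an accuracy exponent independent of $M$ does not require Gaussian states. It does require adaptivity, because phases chosen in advance cost $E^M\epsilon^{-\max\{2,(M+1)/2\}}$ even for mixtures of Gaussian states.

The optimal exponent $C$ remains open. It would also be useful to know whether the search over candidates can be replaced by an efficient computation, and how the bounds change with imperfect detectors.

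## Appendix A: Phase-Space Identities

We use two standard facts. For trace-class $X$,
$$\int D_cXD_c^\dagger\,dc=(2\pi)^M\operatorname{Tr}(X)\,I.\tag{A1}$$
By Eq. (1), Gaussian states with covariances $V,V'$ and means differing by $u$ have inner product
$$(2\pi)^MG_{V+V'}(u).\tag{A2}$$

**Energy bounds.** Every quadrature $Q$ along a unit vector satisfies $\operatorname{Tr}(\rho Q^2)\le2ME+M$. For $Q$ along $u$, we have $[Q,D_u]=|u|D_u$. Cauchy–Schwarz then gives the first bound in Eq. (2). The derivative of $D_u$ in a unit direction is $\frac i2\{Q',D_u\}$ for a unit quadrature $Q'$, which gives the second.

**The localizers.** Comparing characteristic functions shows that $\kappa$ is $\prod_\ell r_\ell^2$ times the thermal state with quadrature variances $r_\ell^2$. It is also an average of unitaries, so $0\le\kappa\le I$. With $d\bar c=dc/\prod_\ell(2\pi r_\ell^2)$, Eq. (A1) gives
$$\int\kappa_c\,d\bar c=I,\qquad\int\kappa_c^2D_u\kappa_c^2\,d\bar c=j(u)D_u,\qquad j(u)=\frac{\operatorname{Tr}(\kappa^2\kappa_u^2)}{\operatorname{Tr}\kappa}.\tag{A3}$$
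In one mode, $\kappa^2$ is $r^2/2$ times the thermal state of variance $V=r^2/2+1/(8r^2)\in[r^2/2,r^2]$. By Eq. (A2), $j(u)=(r^2/8V)e^{-|u|^2/4V}$. Thus $j\ge(8e^2)^{-M}$ on the shell of $r$.

The operator $\kappa_c$ is an average over $u\sim G_\Gamma$ of $D_u$ multiplied by a phase. For any vector $\xi$, the triangle and Jensen inequalities give
$$|\chi_{\kappa_c\xi}|\le|\chi_\xi|*G_{2\Gamma},\qquad H_{\kappa_c\xi}\le H_\xi*G_\Gamma.\tag{A4}$$

**Husimi cutoffs.** For a measurable set $\Omega$, let $A_\Omega=(2\pi)^{-M}\int_\Omega|g_y\rangle\langle g_y|\,dy$. Then $0\le A_\Omega\le I$ by Eq. (A1), so
$$\|\xi-A_\Omega\xi\|^2\le\langle\xi|I-A_\Omega|\xi\rangle=\int_{\Omega^c}H_\xi.\tag{A5}$$
Eq. (A2) gives $|\langle g_z|g_y\rangle|=(4\pi)^MG_{4\Sigma_\theta}(z-y)$. By Jensen's inequality,
$$H_{A_\Omega\xi}\le4^M(1_\Omega H_\xi)*G_{4\Sigma_\theta}.\tag{A6}$$
Finally, Eq. (1) applied to $|\xi\rangle\langle\xi|$ and its translate gives $|\chi_\xi|^2=(2\pi)^MW_\xi*\check W_\xi$. Therefore
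$$|\chi_\xi|^2*G_{2\Sigma_\theta}=(2\pi)^MH_\xi*\check H_\xi.\tag{A7}$$

## Appendix B: Witnesses and Candidates

### 1. Proof of Lemma 2

**A set of large coefficients.** Let $\Delta=\tau'-\tau$. Expanding the cube and using Lemma 1,
$$\operatorname{Tr}\tau'^3-\operatorname{Tr}\tau^3-3\operatorname{Tr}(\tau^2\Delta)=\operatorname{Tr}[\Delta^2(2\tau+\tau')]\ge(\epsilon/4)^3.$$
Since $\operatorname{Tr}\tau'^3\le\operatorname{Tr}\tau^3$, Eq. (1) gives $\int|\chi_{\tau^2}||\chi_\Delta|\gtrsim\epsilon^3$.

By Lemma 1, the region $|\chi_\Delta|<t$ contributes $O_M(B^2t)$ to this integral. The region $|\chi_{\tau^2}|<t$ contributes $O_M(B\sqrt t)$, by Cauchy–Schwarz and $\|\chi_\Delta\|_2\lesssim1$. If the constant in $t$ is small enough, these regions account for at most half of the lower bound. The integrand is at most $2$, so the set where both factors are at least $t$ has volume $\gtrsim\epsilon^3$. It lies in $|u|\le R$.

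Write $\tau=\sum_i\lambda_i|\psi_i\rangle\langle\psi_i|$. At each point of this set, some $i$ has $\lambda_i|\chi_{\psi_i}|\ge t$. At most $1/t$ indices can occur. By the pigeonhole principle, there are an eigenvector $\psi$ with $\lambda\ge t$, a scale $r$, and a subset $S_1$ of its shell such that
$$|S_1|\gtrsim t^2\Lambda^{-M},\qquad|\chi_\psi|\ge t\ \text{ and }\ |\chi_\Delta|\ge t\quad\text{on }S_1.$$

**Localization.** Let $Y=\int\kappa_c^2|\psi\rangle\langle\psi|\kappa_c^2\,d\bar c$. By Eq. (A3), $\chi_Y=j\chi_\psi$, so $|\chi_Y|\ge(8e^2)^{-M}t$ on $S_1$.

Put $\alpha=c_Mt^4\Lambda^{-M}$, and call $c$ light if $\langle\psi|\kappa_c|\psi\rangle<\alpha$. Let $Y_0$ be the part of $Y$ coming from light centers. For light $c$ and any vector $\xi$,
$$|\langle\xi|\kappa_c^2|\psi\rangle|^2\le\alpha\langle\xi|\kappa_c|\xi\rangle.$$
Thus $\|Y_0\|\le\alpha$ by Eq. (A3). Also $\operatorname{Tr}Y_0\le1$, so $\operatorname{Tr}Y_0^2\le\alpha$. By Eq. (1), the average of $|\chi_{Y_0}|$ over $S_1$ is $O_M(\sqrt{\alpha/|S_1|})$. For a small enough constant in $\alpha$, this is at most half of $(8e^2)^{-M}t$.

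The remaining centers have $d\bar c$-measure at most $1/\alpha$, again by Eq. (A3). For one of them, the average of $|\chi_{\kappa_c^2\psi}|$ over $S_1$ is therefore at least $2s$, where $s=c_M\alpha t$.

Let $S=\{u\in S_1:|\chi_{\kappa_c^2\psi}(u)|\ge s\}$. Since this function is at most $1$, we have $|S|\ge s|S_1|\ge v$ with $v=c_Mst^2\Lambda^{-M}$. Eq. (A4) with $\xi=\phi=\kappa_c\psi$ gives Eq. (4). ∎

### 2. Proof of Lemma 3

Let $\beta=c_M\eta^3/B^2$. Project $\rho$ onto total photon number at most $ME/\beta^2$ and normalize. By Markov's inequality and the gentle measurement lemma, the result $\tilde\rho$ is within $2\beta$ of $\rho$ in trace norm. It acts in dimension $d$, with $\log d\lesssim\Lambda$.

Take a grid of spacing $\beta/\sqrt E$ in the ball of radius $\sqrt E/\beta$. Let $O_1,\dots,O_p$ be the Hermitian real and imaginary parts of $\pm D_u$, for $u$ in the grid, compressed to the $d$-dimensional space. Then $\|O_i\|\le1$ and $\log p\lesssim\Lambda$.

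Following [15], start with $A=0$ and put $\omega=e^A/\operatorname{Tr}e^A$. While some $i$ has $\operatorname{Tr}[(\tilde\rho-\omega)O_i]>\beta$, add $\beta O_i$ to $A$ for the first such $i$. By the Golden–Thompson inequality and Hoeffding's lemma, this raises $\log\operatorname{Tr}e^A$ by at most $\beta\operatorname{Tr}(\omega O_i)+\beta^2/2$. The relative entropy of $\tilde\rho$ with respect to $\omega$ therefore falls by at least $\beta^2/2$. The process stops within $2\beta^{-2}\log d$ steps.

Two states that produce the same index sequence have the same final $\omega$. Their characteristic functions then differ by $O(\beta)$ on the grid, and by $O_M(\beta)$ everywhere by Eq. (2). Let $\mathcal N$ contain one state of $\mathcal C$ for each sequence that occurs. Then $\log|\mathcal N|\lesssim\Lambda^2/\beta^2$. For a small enough constant in $\beta$, both approximation bounds follow, the second by Lemma 1. ∎

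## Appendix C: Local Tests

We prove Lemma 4. Take
$$K=\{z:\ |z|\le R_1,\ \ |z_\ell-c_\ell|\le L_1r_\ell\text{ for all }\ell\}.$$

**Mass outside $K$.** We have $|\phi\rangle\langle\phi|\le\kappa_c^2\le\kappa_c$. The function $H_{\kappa_c}$ is $\prod_\ell r_\ell^2$ times a Gaussian density centered at $c$, with covariance at most $\bigoplus_\ell2r_\ell^2I_2$. The mass of $H_\phi$ outside the product of disks is thus at most $Me^{-L_1^2/4}\prod_\ell r_\ell^2$. This is at most $\eta/2$ for some $L_1\lesssim\Lambda$.

Next, Eq. (A4) and $t|\psi\rangle\langle\psi|\le\tau$ give $H_\phi\le t^{-1}H_\tau*G_\Gamma$. The probability density $H_\tau*G_\Gamma$ has second moment $O_M(E+\max_\ell r_\ell^2)$. By Markov's inequality, the mass of $H_\phi$ outside $|z|\le R_1$ is at most $\eta/2$ for some $R_1$ with $\log R_1\lesssim\Lambda$. Both choices are uniform in the pair and in $\theta$.

**The estimator.** Let $\omega_\ell(\theta'_\ell)^2$ be the variance of $G_{\Sigma_\theta+\Gamma}$ along $e^\perp_{\theta'_\ell}$ in mode $\ell$. Then
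$$\omega_\ell\ge\max\Big\{\frac1{2a_\ell},\ a_\ell|\sin(\theta'_\ell-\theta_\ell)|\Big\},\qquad N_\ell:=\int_0^\pi\frac{d\theta'_\ell}{\omega_\ell}\lesssim\frac{\log(2a_\ell)}{a_\ell}.$$
Fourier inversion in polar coordinates gives
$$G_{\Sigma_\theta+\Gamma}(z)=\int_{[0,\pi)^M}\prod_\ell k_{\omega_\ell}(e^\perp_{\theta'_\ell}\cdot z_\ell)\,d\theta',\qquad k_\omega(x)=\frac1{4\pi^2}\int|y|\,e^{ixy-\omega^2y^2/2}\,dy.$$
The second derivative of $|y|e^{-y^2/2}$ is a finite measure. Hence $|k_\omega(x)|\lesssim(\omega^2+x^2)^{-1}$ and $\|k_\omega\|_1\lesssim1/\omega$.

Draw the $\theta'_\ell$ independently with densities $1/(N_\ell\omega_\ell)$, and measure at $\theta'$. From the outcome $x$, compute
$$\Big(\prod_\ell N_\ell\omega_\ell\Big)\int_F\prod_\ell k_{\omega_\ell}(x_\ell-e^\perp_{\theta'_\ell}\cdot y_\ell)\,dy.$$
The distribution of $x$ is a marginal of the integrable function $W_\rho$. By Fubini's theorem, the statistic has mean $\int_FW_\rho*G_{\Sigma_\theta+\Gamma}$.

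Over a disk of radius $L_1r_\ell$, the absolute value of the $\ell$th kernel integrates to at most $2L_1r_\ell\|k_{\omega_\ell}\|_1$. The statistic is therefore bounded by
$$C_M\prod_\ell L_1r_\ell N_\ell\lesssim\prod_\ell L_1L\log(2a_\ell)\lesssim\Lambda^{3M}.\qquad∎$$

## Appendix D: Domination of Directions

### 1. Proof of Lemma 5, part 1

Fix the side length $h$. The integral in Eq. (7) is the probability that $y+\Xi\in U(\theta,h)$, where $y\sim\nu*\check\nu$ and $\Xi\sim G_{10\Sigma_\theta+2\Gamma}$ are independent. Condition on $y$ and move the supremum inside the expectation. The resulting upper bound on the sum over cubes factors over the modes.

It therefore suffices to prove a one-mode estimate. For fixed $y$, let $p(\theta)$ be the probability that $y+\Xi\in U(\theta,h)$. We show that
$$\sum_I\sup_{\theta\in I}p(\theta)=O(L^2),\tag{D1}$$
where $I$ runs over the $\pi/h$ intervals of length $h$.

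The variance of $\Xi$ along $e_\theta$ is at most $12r^2/L^2$. Its variance along $e^\perp_\theta$ lies between $2L^2/r^2$ and $3L^2/r^2$. Since $U$ lies in a strip of width $4rh$,
$$p(\theta)\le\min\{1,r^2h\}.\tag{D2}$$
If $r=r_{\min}$, the sum is at most $\pi r_{\min}^2$, and Eq. (D1) follows.

Suppose $r>r_{\min}$. Except with probability $2e^{-L^2/1536}+2e^{-L^2/6}\le2^{-k_0}$, the components of $\Xi$ along $e_\theta$ and $e^\perp_\theta$ have absolute values at most $r/8$ and $L^2/r\le r/16$. On that event, $y+\Xi\in U$ forces $|y|\ge r/4$ and $|e^\perp_\theta\cdot y|\le2rh+L^2/r$. Consequently,
$$|\sin(\theta-\arg y)|\le8h+4L^2/r^2.$$
Only $O(1+L^2/(r^2h))$ intervals contain such a $\theta$. By Eq. (D2), they contribute $O(L^2)$. Each of the other intervals contributes at most $2^{-k_0}$, and there are at most $2^{k_0}$ of them. This proves Eq. (D1).

Summing over the $k_0+1$ side lengths, we may take $Z=C_M(k_0+1)L^{2M}$. ∎

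### 2. Proof of Lemma 5, part 2

Let $\theta\in I$ be good, and let $F$ be as in Eq. (6).

**The set $F$ has little mass.** Put $\xi=\rho\psi/\lambda$. Since $\|\rho-\tau\|\le\eta$, we have $\|\xi-\psi\|\le\eta/t\le1$. The operators $\kappa_c|\xi\rangle\langle\xi|\kappa_c$ and $|\phi\rangle\langle\phi|$ thus differ by at most $3\eta/t$ in trace norm.

Also $|\xi\rangle\langle\xi|\le\rho^2/\lambda^2\le\rho/t^2$. By Eq. (A4), $t^2H_{\kappa_c\xi}\le W_\rho*G_{\Sigma_\theta+\Gamma}$. Using first that $\theta$ is good and then the definition of $F$,
$$t^2\int_FH_\phi\le\int bW_\rho+3\eta\le B\int b\nu+4\eta\le\frac{t^2}2\int_FH_\phi+4\eta.$$
Hence $\int_FH_\phi\le8\eta/t^2$. By Lemma 4, the mass of $H_\phi$ outside $\Omega=K\setminus F$ is at most $9\eta/t^2=s^2/16$.

**Removing that mass.** Let $\phi'=A_\Omega\phi$. Eq. (A5) gives $\|\phi-\phi'\|\le s/4$, so $|\chi_\phi-\chi_{\phi'}|\le s/2$ everywhere. By Eq. (4) and Jensen's inequality,
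$$1_S\le4s^{-2}\,|\chi_{\phi'}|^2*G_{2\Gamma}.\tag{D3}$$
On $\Omega$ we have $H_\phi\le2Bt^{-2}\nu*G_{\Sigma_\theta+\Gamma}$. Eq. (A6) then gives $H_{\phi'}\lesssim Bt^{-2}\nu*G_{5\Sigma_\theta+\Gamma}$ everywhere. By Eq. (A7),
$$|\chi_{\phi'}|^2*G_{2\Sigma_\theta}\lesssim B^2t^{-4}\,\nu*\check\nu*G_{10\Sigma_\theta+2\Gamma}.\tag{D4}$$

**Comparing the two smoothings.** Let $G_\parallel$ be the product Gaussian measure on the slice of $\theta$, with variance $2a_\ell^2-2r_\ell^{-2}$ along $e_{\theta_\ell}$. The densities $G_{2\Gamma}*G_\parallel$ and $G_{2\Sigma_\theta}$ have equal variances along $e_{\theta_\ell}$. Along $e^\perp_{\theta_\ell}$, the second has a standard deviation $L/2$ times that of the first. Hence $G_{2\Gamma}*G_\parallel\le(L/2)^MG_{2\Sigma_\theta}$ pointwise.

Convolving Eq. (D3) with $G_\parallel$ and applying Eq. (D4) yields
$$1_S*G_\parallel\lesssim L^MB^2s^{-2}t^{-4}\,\nu*\check\nu*G_{10\Sigma_\theta+2\Gamma}.\tag{D5}$$

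**Integration.** Let $h$ be the side of $I$, and let $u\in S$ have direction in $I$. Then $|e^\perp_{\theta_\ell}\cdot u_\ell|\le2r_\ell h$, and adding a sample of $G_\parallel$ does not change this quantity. By Chebyshev's inequality, the $\ell$th component of the sample has length at most $r_\ell/2$ with probability at least $1-8/L^2\ge1/2$.

Since $u$ lies in the shell of $r$, the sum belongs to $U(\theta,h)$ with probability at least $2^{-M}$. Thus
$$\mu(I)\le2^M\int_{U(\theta,h)}1_S*G_\parallel\le Pw(I)$$
by Eq. (D5), with $P=C_ML^MB^2s^{-2}t^{-4}$. ∎

## Appendix E: Lower Bounds

Notation in this appendix is local. For probability densities, write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Total variation distance is at most $d_H$. Moreover, $d_H^2$ is subadditive over products and at most the relative entropy.

### 1. A hidden squeezing direction

For $V\ge1$, let $\alpha$ and $\beta$ be the centered one-mode Gaussian states with covariances $\operatorname{diag}(V,1/(4V))$ and $\operatorname{diag}(V,1/(2V))$. Rotate both by the same uniformly random angle. Each has mean photon number at most $V/2$. By Eq. (A2),
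$$\operatorname{Tr}\alpha^2=1,\qquad\operatorname{Tr}(\alpha\beta)=\sqrt{2/3}<1-\tfrac2{11},\qquad\langle0|\alpha-\beta|0\rangle\ge0.\tag{E1}$$

Let $a$ and $b$ be their homodyne densities at an angle $\varphi$ from the squeezed axis. The ratio of the variances is $1-y$, where
$$y=\frac{\cos^2\varphi}{4V^2\sin^2\varphi+2\cos^2\varphi}\le\frac12.$$
Thus $d_H^2(a,b)\le\frac12[-y-\log(1-y)]\le y$. The average of $(4V^2\sin^2\varphi+2\cos^2\varphi)^{-1}$ over $\varphi$ is $1/(\sqrt8\,V)$. For every fixed setting, therefore,
$$\mathbb E\,d_H^2(a,b)\le1/V.\tag{E2}$$

### 2. Proof of Theorem 2

Choose $w,h\in(0,1]$ with $w^2h=11^M\epsilon$, and put $V=E/w$. Use independent hidden angles in the $M$ modes, and define
$$\rho_\pm=(1-w)|0\rangle\langle0|+w\Big[\bigotimes_\ell\frac{\alpha_\ell+\beta_\ell}2\pm h\bigotimes_\ell\frac{\alpha_\ell-\beta_\ell}2\Big],$$
$$\sigma=(1-w)|0\rangle\langle0|+w\bigotimes_\ell\alpha_\ell.$$
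In the bracket, each product of $\alpha$'s and $\beta$'s has weight $2^{-M}(1\pm h)\ge0$. All three states are thus finite mixtures of product Gaussian states in $\mathcal C(E,1)$. By Eq. (E1),
$$\operatorname{Tr}[(\rho_+-\rho_-)\sigma]>2w^2h\,11^{-M}=2\epsilon.$$
For every choice of hidden angles, the two data distributions must therefore differ by at least $1/3$ in total variation.

Let $p_\pm$ be the outcome densities of $\rho_\pm$ at one setting. Dropping the vacuum term from the denominator,
$$d_H^2(p_+,p_-)\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le2wh^2\prod_\ell\int\frac{(a_\ell-b_\ell)^2}{2(a_\ell+b_\ell)}\le2wh^2\prod_\ell d_H^2(a_\ell,b_\ell).$$
The settings of a nonadaptive protocol are independent of the hidden angles. By Eq. (E2), this quantity has mean at most $2wh^2V^{-M}$. Copies of $\sigma$ contribute nothing.

Given the settings and angles, the outcomes are independent. Subadditivity and Jensen's inequality give $2Twh^2V^{-M}\ge1/9$, that is,
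$$T\ge\frac{E^M}{18\,w^{M+1}h^2}.$$
The choice $(w,h)=(1,11^M\epsilon)$ gives the exponent $2$. The choice $(w,h)=(\sqrt{11^M\epsilon},1)$ gives the exponent $(M+1)/2$. ∎

### 3. Proof of Theorem 3

**Part 1.** We use the following theorem of [3]. For $d\ge2$ and $\epsilon$ below an absolute constant, every LOCC protocol that estimates the inner product of two arbitrary $d$-dimensional states to error $\epsilon$, with probability $2/3$, needs $\Omega(\max\{\epsilon^{-2},\sqrt d/\epsilon\})$ copies.

Let $k=\lfloor\min\{B^{2/M}/25,\ E+1\}\rfloor\ge2$. Consider states $\rho$ supported on the first $k$ Fock levels of each mode. They satisfy the energy constraint.

Multiplying $W_X$ by $q_\ell$ corresponds to the map $X\mapsto\frac12\{\hat q_\ell,X\}$, and likewise for $p_\ell$. On the first $k+1$ levels, each quadrature has norm at most $\sqrt{2(k+1)}$. On operators supported on the first $k$ levels, multiplication by $1+|z_\ell|^2/k$ thus has $L^2$ operator norm at most $1+4(k+1)/k\le7$. These norms multiply over the modes. Cauchy–Schwarz and Eq. (1) give
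$$\|W_\rho\|_1\le(\pi k)^{M/2}\Big\|W_\rho\prod_\ell(1+|z_\ell|^2/k)\Big\|_2\le(7/\sqrt2)^Mk^{M/2}\le B.$$
Hence $\mathcal C(E,B)$ contains all states of a system of dimension $d=k^M$. Since $\sqrt d\gtrsim\min\{B,E^{M/2}\}$, the claim follows.

**Part 2.** Take $V=E$ and $\epsilon_0\le1/11$. In the first mode, let $\sigma=\alpha$ and $\rho\in\{\alpha,\beta\}$. Leave the other modes in the vacuum, so that their outcomes serve only as randomness. By Eq. (E1), the two data distributions must differ by at least $1/3$ in total variation for every hidden angle.

As in [9], we bound the density of a measurement history uniformly in that angle. Every first-mode outcome is a centered Gaussian with variance in $[1/(4E),E]$. The pointwise supremum $p_*$ of these densities has integral
$$1+\frac{2}{\sqrt{2\pi e}}\log(2E)\le A:=1+\log(2E).$$

Fix the protocol's randomness. The total variation distance between the two transcripts is at most the sum, over $i$, of the expected conditional distance between the $i$th outcomes. The history before step $i$ has density at most $\prod_{j<i}p_*(x_j)$, which does not depend on the angle. For a fixed history the next setting is fixed, so Eq. (E2) bounds the angular average of the conditional distance by $E^{-1/2}$.

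Averaging over the angle and the randomness, we obtain
$$\frac13\le E^{-1/2}\sum_{i=1}^TA^{i-1}\le TA^TE^{-1/2}.$$
For large $E$, this implies $T\ge c\log E/\log\log E$. ∎
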